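# Information-plus-noise laws with 2×2 Jordan blocks as noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ryan and Debbah derived the information-plus-noise law from the R-diagonality of the noise. We ask whether R-diagonality can be recovered from the law, for bounded variables in tracial probability spaces, and show that it cannot. We exhibit a random $2\times2$ Jordan block $J$ such that, for every $\lambda\in\mathbb C$, the mean singular value distribution of $J-\lambda$ is exactly that of a circular element minus $\lambda$. Independent copies of $J$, conjugated by one Haar unitary, therefore produce the same limit law as Gaussian noise. This holds for every aspect ratio and every independent signal whose sample covariance spectrum converges almost surely, in moments, to a compactly supported limit. For any R-diagonal element we compute the moments of the only Jordan block that could imitate it. For a sum of $\ell\ge2$ free Haar unitaries, this block exists exactly when $\ell\ge4$. Finally, every compactly supported singular value distribution other than a point mass belongs to a noise which obeys the law without being R-diagonal.

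## 1. Introduction

Free probability describes how noise deforms the spectrum of a large data matrix. The standard model is

$$W_n=\frac1N(R_n+\sigma X_n)(R_n+\sigma X_n)^*,\qquad \frac nN\to c\in(0,\infty),\tag{1.1}$$

where the signal $R_n$ and the noise $X_n$ are independent $n\times N$ matrices. For noise with i.i.d. entries, Dozier and Silverstein [6] expressed the limit eigenvalue distribution $\mu_W$ through the limit $\mu_\Gamma$ for $\Gamma_n=\frac1NR_nR_n^*$. Ryan and Debbah [13, Theorem 1.1] obtained, for standard Gaussian noise and compactly supported $\mu_\Gamma$, the form

$$\mu_W\oslash\mu_c=(\mu_\Gamma\oslash\mu_c)\boxplus\delta_{\sigma^2}.\tag{1.2}$$

Here $\mu_c$ is the Marchenko–Pastur law and $\oslash$ is multiplicative free deconvolution of moment sequences.

Their proof rests on a cancellation [13, Theorem 3.4]. If $a$ is R-diagonal and $*$-free from $\{p,b\}$, where $p$ is a projection of trace $c>0$, then in the algebra compressed by $p$,

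$$\mu_{p(a+b)(a+b)^*p}\oslash\mu_c=(\mu_{paa^*p}\oslash\mu_c)\boxplus(\mu_{pbb^*p}\oslash\mu_c).\tag{1.3}$$

We study the converse. If a noise obeys these laws for every signal and every aspect ratio, must it be R-diagonal? Every $*$-moment of $a$ enters the expansion of the left side of (1.3), so one might expect so. Our main result says that a $2\times2$ matrix is enough to imitate Gaussian noise.

**Theorem 1.1.** *Let $(x_1,x_2,x_3,x_4)$ be uniformly distributed on the unit sphere of $\mathbb R^4$, and put*

$$J=\begin{pmatrix}x_1+ix_2&2x_3\\0&x_1+ix_2\end{pmatrix}.\tag{1.4}$$

1. *For every $\lambda\in\mathbb C$, the mean singular value distribution of $J-\lambda$ is the distribution of $|a-\lambda|$, where $a$ is a circular element of variance one.*
2. *Let $n'=\max(n,N)$. Let $D_n$ be the $n'\times n'$ block diagonal matrix of independent copies of $J$, with a zero appended if $n'$ is odd. Let $X_n$ be the upper left $n\times N$ corner of $\sqrt{n'}\,U_nD_nU_n^*$, where $U_n$ is Haar unitary and the sequences $(D_n),(U_n),(R_n)$ are independent. Suppose that the eigenvalue distribution of $\Gamma_n$ converges almost surely, in moments, to a compactly supported $\mu_\Gamma$. Then that of $W_n$ converges in the same sense to the measure $\mu_W$ of (1.2).*

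Part 1 is an exact identity, with no limit taken. It says that the limiting singular value distribution of a Ginibre matrix shifted by $\lambda$, usually specified by a cubic equation, is the law of

$$x_3+\sqrt{x_3^2+|x_1+ix_2-\lambda|^2}.$$

Nevertheless $J$ is not R-diagonal: the word $(J^2J^{*2})^2$ has mean normalized trace $13/5$, while the circular value is $3$.

Theorem 1.1 comes from a formula valid for all R-diagonal elements, theorem 3.2. That formula also shows that (1.4) is the only Jordan block with the property in part 1, up to the phase of its corner entry. Applied to a sum of $\ell\ge2$ free Haar unitaries, it gives a Jordan block exactly when $\ell\ge4$ (theorem 5.1).

Theorems 4.1 and 4.2 settle the converse to (1.3). The first characterizes the elements $a$ satisfying (1.3). The second shows that (1.3) and the distribution of $aa^*$ force R-diagonality only when $aa^*$ is a scalar. This remains true if one also tests all models $b_0+\sum_{j\le k}b_jab_j'$ for any fixed $k$.

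Benaych-Georges [3] interpreted (1.3) through rectangular free convolution. Matrices whose shifts all have the same singular values were studied by Fortier Bourque and Ransford [7], under the name *super-identical pseudospectra*, and later by Ransford and Walsh [12]. Their examples show that these data need not determine the norm of the square of a $4\times4$ matrix. They compare two matrices of equal size, whereas we compare a random $2\times2$ matrix with an R-diagonal operator.

That Hermitizations of free variables can be combined by matrix-valued subordination is well known; see Belinschi, Śniady and Speicher [2]. Theorem 3.1 is a form of this principle. We include a proof because we also need it under a hypothesis weaker than freeness. To our knowledge, the Jordan block models and theorem 4.2 are new.

Section 2 fixes notation. Section 3 proves theorem 1.1, first in outline and then in detail. Section 4 treats the converse to (1.3), and section 5 treats sums of Haar unitaries.

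## 2. Notation and preliminaries

All noncommutative random variables are bounded elements of von Neumann algebras $\mathcal A$ with a faithful normal tracial state $\phi$. Bounded random $2\times2$ matrices carry the state $\frac12\mathbb E\operatorname{Tr}$. On $M_d(\mathcal A)$ we write $E=\mathrm{id}\otimes\phi$ and $T=\operatorname{Tr}\otimes\phi$, and we call $X$ *centered* if $EX=0$.

We use the following facts from [11, Lecture 15]. An element $a$ is *R-diagonal* if its only nonzero free $*$-cumulants are the alternating ones of even length. Its $*$-distribution is determined by $\mu_{aa^*}$, or by its *determining series*

$$\Delta(x)=\sum_{n\ge1}\kappa_{2n}(a,a^*,\dots,a,a^*)x^n.$$

A circular element of variance one has $\Delta=x$, and a Haar unitary has $\Delta(1+\Delta)=x$. The product of any element with a $*$-free Haar unitary is R-diagonal.

For a formal power series $X=1+O(s)$ with coefficients in $M_d(\mathcal A)$, put $L(X)=T(\log X)$. Since $L(X)'=T(X^{-1}X')$, we have $L(XY)=L(X)+L(Y)$. Thus $L$ obeys the same Schur complement formula as $\log\det$. Also $L(1-sXY)=L(1-sYX)$ for rectangular $X,Y$.

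We write $[x^n]$ for coefficient extraction. For the solution of $y=s\varphi(y)$, Lagrange inversion gives

$$H(y)-H(0)=\sum_{n\ge1}\frac{s^n}{n}[x^{n-1}]H'\varphi^n,\qquad \frac{H(y)}{1-s\varphi'(y)}=\sum_{n\ge0}s^n[x^n]H\varphi^n.\tag{2.1}$$

### 2.1. Twins and profiles

**Definition 2.1.** Two elements $a,a'$ are *twins* if $|a-\lambda|$ and $|a'-\lambda|$ have the same distribution for every $\lambda\in\mathbb C$.

The *profile* of $A\in M_d(\mathcal A)$ is the family of polynomials $Z\mapsto T((ZA)^m)$, $m\ge1$, on $M_d(\mathbb C)$. The elements $a,a'$ are *$k$-twins* if $\operatorname{diag}(aI_k,a^*I_k)$ and $\operatorname{diag}(a'I_k,a'^*I_k)$ have the same profile.

With $\theta=\alpha\beta-\gamma$, define a formal series in $\alpha,\beta,\gamma$ by

$$\Lambda_a=-\phi\log(1-\alpha a-\beta a^*+\theta aa^*).$$

**Lemma 2.1.** *The following are equivalent: $a,a'$ are twins; $\Lambda_a=\Lambda_{a'}$; $a,a'$ are $1$-twins.*

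*Proof.* Let $\hat a=\operatorname{diag}(a,a^*)$ and $Z=\begin{pmatrix}\alpha&g\\g'&\beta\end{pmatrix}$ with $gg'=\gamma$. The Schur complement formula gives

$$\Lambda_a=\sum_{m\ge1}\frac1mT((Z\hat a)^m),\tag{2.2}$$

so the last two conditions are equivalent. Knowing $\Lambda_a$ amounts to knowing the homogeneous polynomials $\phi((\alpha a+\beta a^*-\theta aa^*)^m)$. These are determined by their values at $(\alpha,\beta,\theta)=(\bar\lambda,\lambda,1)$, which are the moments of $|\lambda|^2-(a-\lambda)(a-\lambda)^*$. ∎

In particular, $k$-twins are twins.

**Definition 2.2.** Unital subalgebras $\mathcal A_1,\mathcal A_2$ are *$d$-free* if $T((XY)^m)=0$ for all $m\ge1$ and all centered $X\in M_d(\mathcal A_1)$, $Y\in M_d(\mathcal A_2)$.

Free subalgebras are $d$-free for every $d$.

## 3. Proof of theorem 1.1

We state the two ingredients, deduce theorem 1.1, and then prove them. The first passes from scalar shifts to arbitrary free signals.

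**Theorem 3.1.**

1. *Let $\mathcal A_1,\mathcal A_2$ be $d$-free, $A\in M_d(\mathcal A_1)$ and $B\in M_d(\mathcal A_2)$. Then the numbers $T((AB)^m)$ depend only on the profiles of $A$ and $B$.*
2. *Let $a,a'$ be $k$-twins, each $*$-free from a $*$-algebra $\mathcal B$. Let $y=b_0+\sum_{j=1}^kb_jab_j'$ have coefficients in $\mathcal B$. Then $\mu_{yy^*}$ is unchanged when $a$ is replaced by $a'$.*

By a *Jordan block* we mean a random matrix $\begin{pmatrix}z&t\\0&z\end{pmatrix}$, where $(z,t)$ is a bounded random vector in $\mathbb C\times\mathbb R$. Taking $t$ real loses nothing, since its phase can be removed by unitary conjugation.

For an R-diagonal $a$ with $\phi(aa^*)=1$, define the series $K(f)=1+O(f)$ by

$$\Delta\!\left(\frac{f}{(1-f)^2K(f)}\right)=\frac f{1-f}.\tag{3.1}$$

**Theorem 3.2.** *Let $a$ be R-diagonal with $\phi(aa^*)=1$. A Jordan block is a twin of $a$ if and only if, for all $i,j\ge0$ and $r\ge2$,*

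$$\mathbb E[z^i\bar z^j]+\frac{ij}2\,\mathbb E[t^2z^{i-1}\bar z^{j-1}]=\delta_{ij},\tag{3.2}$$

$$\mathbb E[t^{2r}z^i\bar z^j]=\delta_{ij}m_{r,j},\qquad m_{r,j}=\frac2{r-1}\binom{2r+j-1}{j}^{-1}[f^{r-2}]\frac{K^{r+j-1}K'}{1-f}.\tag{3.3}$$

*The second term in (3.2) is absent when $ij=0$. At most one law of $(z,|t|)$ satisfies these conditions.*

Taking $t=0$ in (3.2) forces $|z|=1$. So no scalar random variable is a twin of a circular element, and the size two in theorem 1.1 is minimal.

We now deduce theorem 1.1. A circular element has $K=1/(1-f)$, so

$$m_{r,j}=\frac2{r-1}\binom{2r+j-1}{j}^{-1}\binom{2r+j-1}{r-2}=\frac{(2r)!\,j!}{r!\,(r+j+1)!}.$$

For (1.4), put $z=x_1+ix_2$ and $w=x_3+ix_4$, so that $t=w+\bar w$. The variable $|z|^2=1-|w|^2$ is uniform on $[0,1]$. The two phases are uniform, and independent of it and of each other. Hence, for all $r\ge0$,

$$\mathbb E[t^{2r}z^i\bar z^j]=\delta_{ij}\binom{2r}{r}\frac{r!\,j!}{(r+j+1)!}.$$

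This gives (3.3), and (3.2) becomes $\frac1{j+1}+\frac j{j+1}=1$. Part 1 follows. The value $13/5$ quoted earlier is $\mathbb E[|z|^8+8|z|^6t^2+8|z|^4t^4]$.

For part 2, pad $R_n/\sqrt N$ with zeros to an $n'\times n'$ matrix $B_n$. Let $P_n,P_n'$ project onto the first $n$ and the first $N$ coordinates. The normalized moments of $W_n$ are $n'/n$ times those of $Y_nY_n^*$, where

$$Y_n=B_n+\sigma\sqrt{n'/N}\,P_nU_nD_nU_n^*P_n'.$$

We use [13, Theorem 3.1]. For deterministic traceless matrices $C_i$ that are bounded in every normalized Schatten $p$-norm with $p<\infty$, and for nonzero integers $m_i$, the normalized trace of $U_n^{m_1}C_1\cdots U_n^{m_l}C_l$ has mean square $O(n'^{-2})$. Condition on $(D_n)$ and $(R_n)$ and apply Borel–Cantelli. Almost surely, every cyclically alternating product of centered $*$-monomials in $U_nD_nU_n^*$ and in $(B_n,P_n,P_n')$ has normalized trace tending to zero.

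By the law of large numbers, $D_n$ converges to $J$ in $*$-moments. Every subsequence has a further subsequence along which $(B_n,P_n,P_n')$ converges in $*$-moments to some $(b,p,p')$. The element $b$ is bounded because $\mu_\Gamma$ has compact support. Along this subsequence, $Y_n$ converges to

$$b+\sigma\sqrt{\max(c,1)}\,pJp',$$

with $J$ $*$-free from $\{b,p,p'\}$.

Now replace $D_n$ by an independent Ginibre matrix with entries of variance $1/n'$. The noise is then standard Gaussian, and the same argument gives the same limit with a circular element in place of $J$. By part 1 and theorem 3.1, the two limits have the same singular value distribution. So the moments of $W_n$ in the two models differ by $o(1)$ almost surely, and part 2 follows from [13, Theorem 1.1]. ∎

### 3.1. The proof of theorem 3.1

We adapt Haagerup's method of centering resolvents [8]. Replace $A,B$ by $sA,sB$, and consider the equations

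$$Z_2=\big(E(1-AZ_1)^{-1}\big)^{-1}E\big[(1-AZ_1)^{-1}A\big],$$

$$Z_1=E\big[B(1-Z_2B)^{-1}\big]\big(E(1-Z_2B)^{-1}\big)^{-1}.$$

They determine $Z_1,Z_2\in sM_d(\mathbb C)[[s]]$ recursively. The entries of $E[(AZ)^mA]$ are partial derivatives of $T((AZ)^{m+1})/(m+1)$, and likewise for $B$. Hence $Z_1,Z_2$ depend only on the two profiles.

The equations say that

$$X=(1-AZ_1)^{-1}(A-Z_2),\qquad Y=(B-Z_1)(1-Z_2B)^{-1}$$

are centered. Put $P=(1-Z_2Z_1)^{-1}$ and $Q=(1-Z_1Z_2)^{-1}$. Expanding, with $Z_1P=QZ_1$ and $PZ_2=Z_2Q$, gives

$$1-AB=(1-AZ_1)(P-XQY)(1-Z_2B).$$

The series $P^{-1}X$ and $QY$ are centered, so $L(1-P^{-1}XQY)=0$. Here $d$-freeness is applied to power series by truncating them and specializing $s$. Therefore

$$L(1-AB)=L(1-AZ_1)+L(1-Z_2B)-L(1-Z_2Z_1).$$

The right side depends only on the profiles, which proves part 1.

For part 2, let $\mathbf b$ be the row $(b_1,\dots,b_k)$ and $\mathbf b'$ the column with entries $b_j'$. Set $A=\operatorname{diag}(aI_k,a^*I_k)$ and

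$$C=\begin{pmatrix}1&-sb_0\\-sb_0^*&1\end{pmatrix},\qquad F=\begin{pmatrix}\mathbf b&0\\0&\mathbf b'^*\end{pmatrix},\qquad F'=\begin{pmatrix}0&\mathbf b'\\\mathbf b^*&0\end{pmatrix}.$$

Then $C-sFAF'=\begin{pmatrix}1&-sy\\-sy^*&1\end{pmatrix}$, so

$$L(1-s^2yy^*)=L(C)+L(1-sA\,F'C^{-1}F).$$

The series $F'C^{-1}F$ has coefficients in $M_{2k}(\mathcal B)$. Applying part 1 to its truncations finishes the proof. ∎

### 3.2. The proof of theorem 3.2

Put $q=(1-\alpha z)(1-\beta\bar z)-\gamma z\bar z$. For a Jordan block $J$, direct calculation gives

$$\det(1-\alpha J-\beta J^*+\theta JJ^*)=q^2-\gamma t^2,\qquad -\partial_z\partial_{\bar z}\log q=\gamma q^{-2}.$$

Consequently

$$\Lambda_J=\mathbb E\Big[\Big(1+\frac{t^2}2\partial_z\partial_{\bar z}\Big)(-\log q)\Big]+\sum_{r\ge2}\frac{\gamma^r}{2r}\mathbb E[t^{2r}q^{-2r}].\tag{3.4}$$

This is a linear function of the left sides of (3.2) and (3.3). Leaving aside the trivial case $i=j=0$ of (3.2), this function is injective. Indeed, the coefficient of $\gamma^0$ gives the left sides of (3.2) with $ij=0$, and that of $\gamma^1$ gives the others. For $r\ge2$, the coefficient of $\gamma^r$ is

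$$\frac1{2r}\mathbb E\big[t^{2r}(1-\alpha z)^{-2r}(1-\beta\bar z)^{-2r}\big]$$

plus terms already determined. By lemma 2.1, it therefore suffices to show that inserting the right sides of (3.2) and (3.3) into (3.4) gives $\Lambda_a$.

We grade these series by replacing $(\alpha,\beta,\gamma)$ with $(\sqrt s\,\alpha,\sqrt s\,\beta,s\gamma)$. Define $e(s)=\gamma s+O(s^2)$ by

$$\frac{e}{(1+e)^2}=\frac{\gamma s}{(1-\theta s)^2}.\tag{3.5}$$

**The R-diagonal side.** We claim that

$$s\,\partial_s\Lambda_a=\frac{f_*}{1-f_*},\qquad\text{where } f_*=e(sK(f_*)).\tag{3.6}$$

It suffices to treat invertible $Z$ with $g=g'\ne0$ in (2.2). For this computation we absorb $\sqrt s$ into $Z$. Let $M=\sum_{m\ge0}E[(Z\hat a)^m]Z$. This matrix is symmetric, because the $*$-moments of $a$ are invariant under reversal of words. Write $x=M_{12}$.

Splitting off the block of the first letter in the moment-cumulant formula gives

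$$M=Z+Z\begin{pmatrix}0&y\\y&0\end{pmatrix}M,\qquad xy=\Delta(x^2).\tag{3.7}$$

Multiply by $Z^{-1}$ and take the trace. This gives $\sum_{m\ge1}T((Z\hat a)^m)=2xy$, that is, $s\,\partial_s\Lambda_a=xy$. Define $f_*$ by $xy=f_*/(1-f_*)$. With $K=K(f_*)$, equation (3.1) yields

$$x^2=\frac{f_*}{(1-f_*)^2K},\qquad y=x(1-f_*)K.$$

Solving (3.7) for $M$ gives $x(1-2gy-\theta y^2)=g+\theta y$, which becomes

$$x(1-\theta K)=g\,\frac{1+f_*}{1-f_*}.$$

Squaring and restoring $s$, we obtain $f_*/(1+f_*)^2=\gamma sK/(1-\theta sK)^2$. This proves (3.6).

**A summation formula.** For $r\ge1$, we claim that

$$(\gamma s)^r\sum_{j\ge0}s^j\binom{2r+j-1}{j}^{-1}[z^j\bar z^j]\,q^{-2r}=\frac{e(s)^r}{1-e(s)}.\tag{3.8}$$

Write $q=(1-\alpha z)(1-\bar z\varphi(z))$, where $\varphi=(\beta-\theta z)/(1-\alpha z)$ and $\varphi'=\gamma(1-\alpha z)^{-2}$. The left side is $\sum_js^j[z^j](s\varphi')^r\varphi^j$. By (2.1) it equals $\tilde e^{\,r}/(1-\tilde e)$, where $\tilde e=s\varphi'(z_*)$ and $z_*=s\varphi(z_*)$.

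With $p=1-\alpha z_*$, we have $\tilde e=\gamma s/p^2$ and $(1-p)p=s(\gamma+\theta p)$. Thus $p(1+\tilde e)=1-\theta s$. So $\tilde e$ satisfies (3.5), which proves (3.8).

**The Jordan side.** Insert the right sides of (3.2) and (3.3) into (3.4). The first term becomes the series $\Lambda$ of a Haar unitary, for which $K=1$. By (3.6), applying $s\,\partial_s$ to this term gives $e(s)/(1-e(s))$.

Put $G(f)=e(sK(f))$ and $H(f)=1/(1-G(f))$. By (3.8), the remaining terms add up to

$$\sum_{r\ge2}\frac1{r(r-1)}[f^{r-2}]\frac{K'}{K(1-f)}\,\frac{G^r}{1-G}.$$

On functions of $sK(f)$, the operator $(K'/K)\,s\,\partial_s$ equals $\partial_f$. Applying $s\,\partial_s$ therefore gives

$$\sum_{r\ge2}[f^{r-2}]\frac{H'}{1-f}\Big(\frac{G^{r-1}}{r-1}-\frac{G^r}{r}\Big)=\sum_{n\ge1}\frac1n[f^{n-1}]H'G^n=H(f_*)-H(0).$$

The first equality collects equal powers of $G$. The second is (2.1) with its parameter set to one, which is allowed because $G=O(s)$. Since

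$$H(f_*)-H(0)=\frac{f_*}{1-f_*}-\frac{e(s)}{1-e(s)},$$

the total agrees with (3.6). Both series vanish at $s=0$, so they are equal.

For uniqueness, (3.3) determines the law of $(z,|t|)$ on $\{t\ne0\}$. Then (3.2) determines the law of $z$, and hence the part on $\{t=0\}$. ∎

## 4. Equivalent forms of the information-plus-noise law, and its converse

In the next theorem, $b$ and $p$ range over arbitrary tracial extensions of the algebra of $a$.

**Theorem 4.1.** *The following are equivalent.*

1. *For $b$ $*$-free from $a$, the measure $\mu_{(a+b)(a+b)^*}$ depends on $b$ only through $\mu_{bb^*}$.*
2. *Equation (1.3) holds for every $b$ and every projection $p\ne0$ such that $\{p,b\}$ is $*$-free from $a$.*
3. *The element $a$ is a twin of an R-diagonal element.*

*Proof.* Assume 3. By theorem 3.1, replacing $a$ by its R-diagonal twin changes neither side of (1.3), so 2 follows from [13, Theorem 3.4]. Taking $p=1$ in 2 gives 1, since deconvolution is injective on moment sequences.

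Assume 1, and compare $b=-\lambda$ with $b=-\lambda u$, where $u$ is a $*$-free Haar unitary. Since $(a-\lambda u)(a-\lambda u)^*=(au^*-\lambda)(au^*-\lambda)^*$, the element $a$ is a twin of the R-diagonal element $au^*$. ∎

The question is thus whether an R-diagonal element can have a twin which is not R-diagonal.

**Theorem 4.2.** *Let $\mu$ be a compactly supported probability measure on $[0,\infty)$, and let $a_0$ be R-diagonal with $\mu_{a_0a_0^*}=\mu$.*

1. *If $\mu$ is a point mass, every twin of $a_0$ is R-diagonal.*
2. *Otherwise, for every $k\ge1$, $a_0$ has a $k$-twin which is not R-diagonal.*

The twin will be $uh$, where $u$ and $h$ are $2k$-free but not free. The construction needs two lemmas. The first supplies a cyclic polynomial identity of $d\times d$ matrices.

**Lemma 4.1.** *For each $d$ there are $m\ge3$ and a nonzero function $\omega:\{\pm1\}^m\to\mathbb C$, invariant under cyclic rotation, such that $\omega(-\varepsilon_m,\dots,-\varepsilon_1)=\overline{\omega(\varepsilon_1,\dots,\varepsilon_m)}$ and*

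$$\sum_{\varepsilon_1,\dots,\varepsilon_{m-1}}\omega(\varepsilon_1,\dots,\varepsilon_m)\,D_{\varepsilon_1}CD_{\varepsilon_2}C\cdots CD_{\varepsilon_{m-1}}=0\tag{4.1}$$

*for both values of $\varepsilon_m$ and all $C,D_1,D_{-1}\in M_d(\mathbb C)$.*

The second says that the cumulants of a semicircular system can be perturbed. In one variable this is due to Bercovici and Voiculescu [4]. We give a direct proof of the version needed here, using free Appell polynomials as in Anshelevich [1].

**Lemma 4.2.** *Let $(x_i)$ be a finite alphabet closed under an involution $*$, and let $m\ge3$. Let $\Omega$ be a cyclically invariant function on words of length $m$, with $\Omega(w^*)=\overline{\Omega(w)}$. For all sufficiently small $\delta>0$, there are bounded variables in a tracial von Neumann algebra with free cumulants*

$$\kappa(x_i^*x_j)=\delta_{ij},\qquad \kappa(w)=\delta\,\Omega(w)\quad(|w|=m),$$

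*and with all cumulants of other lengths equal to zero.*

### 4.1. The proof of lemma 4.1

The cyclically invariant functions form a space of dimension at least $2^m/m$. For $C=1$, the entries of (4.1) are polynomials of degree $m-1$ in $2d^2$ variables. Their vanishing imposes at most $2d^2m^{2d^2}$ linear conditions, so there are nonzero solutions for large $m$.

Taking adjoints and using cyclic invariance shows that the solution space is preserved by the conjugate-linear involution $\omega\mapsto\overline{\omega(-\varepsilon_m,\dots,-\varepsilon_1)}$. It therefore contains a nonzero fixed point.

Substituting $D_\varepsilon C$ for $D_\varepsilon$ proves (4.1) for invertible $C$, and continuity gives all $C$. ∎

### 4.2. The proof of lemma 4.2

The moment-cumulant formula defines a Hermitian tracial functional $\phi$ on polynomials, with $|\phi(w)|\le C^{|w|}$ for some $C$. If $\phi$ is positive, this bound and repeated use of Cauchy–Schwarz make its GNS operators bounded. So we only need to prove positivity.

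For a word $w$, put

$$[w]=\sum_{\mathcal I}(-1)^{|\mathcal I|}\prod_{I\in\mathcal I}\kappa(w|_I)\cdot\big(w\text{ with the intervals in }\mathcal I\text{ deleted}\big),$$

where $\mathcal I$ runs over families of disjoint nonempty intervals. These polynomials form a basis. Define a Hermitian form on the span of the words by $\langle v,w\rangle=\phi([v]^*[w])$.

By inclusion–exclusion, $\langle v,w\rangle$ is the sum of $\kappa_\pi$ over the noncrossing partitions of $v^*w$ with no interval block inside $v^*$ or inside $w$. Every block of such a partition meets both words. The innermost block therefore consists of a suffix of $v^*$ and a prefix of $w$.

For $\xi=\sum_w\xi(w)w$, put $\xi_v=\sum_w\xi(vw)w$. Removing the innermost block gives

$$\langle\xi,\xi\rangle=|\xi(\emptyset)|^2+\sum_{v,w\ne\emptyset}\kappa(v^*w)\langle\xi_v,\xi_w\rangle.\tag{4.2}$$

Let $Q_j(\xi)=\sum_{|v|=j}\langle\xi_v,\xi_v\rangle$. We prove $Q_0(\xi)\ge\frac12Q_1(\xi)\ge0$ by induction on the degree of $\xi$, the case of degree zero being clear.

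By the induction hypothesis, the form is positive on the span of the $\xi_v$ with $v\neq\emptyset$, and $Q_{j+1}(\xi)\le2Q_j(\xi)$ for $j\ge1$. In (4.2), the terms with $|v|=|w|=1$ sum to $Q_1(\xi)$. The other nonzero terms of the sum have $|v|+|w|=m$. By Cauchy–Schwarz, their total modulus is at most $C'\delta\,Q_1(\xi)$, where $C'$ depends only on $m$, $\Omega$ and the alphabet. The induction closes when $C'\delta\le\frac12$. ∎

### 4.3. The proof of theorem 4.2

If $\mu$ is a point mass, a twin $a$ is a scalar multiple of a unitary. The equality $\Lambda_a=\Lambda_{a_0}$ gives $\phi(a^n)=0$ for $n\ge1$. So $a$ is zero or a multiple of a Haar unitary, which proves part 1.

For part 2, take $\omega$ from lemma 4.1 with $d=2k$, and extend it by zero to $\mathbb Z^m$. Apply lemma 4.2 to four letters $x_{ij}$, $i,j\in\{0,1\}$, with $x_{ij}^*=x_{ji}$ and

$$\Omega(x_{i_1j_1}\cdots x_{i_mj_m})=2^m\omega(j_1-i_2,\ j_2-i_3,\ \dots,\ j_m-i_1).$$

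Let $u$ be a Haar unitary $*$-free from these variables. Put $\mathcal B=W^*(u)$ and

$$S=S^*=\frac12\sum_{i,j}u^ix_{ij}u^{-j}.$$

For variables $y_l$ jointly free from $\mathcal B$, the $\mathcal B$-valued cumulants are [10]

$$\kappa_n^{\mathcal B}(y_1b_1,\dots,y_{n-1}b_{n-1},y_n)=\kappa_n(y_1,\dots,y_n)\prod_{l<n}\phi(b_l).$$

Thus the only nonzero $\mathcal B$-valued cumulants of $S$ are $\kappa_2^{\mathcal B}(Sb,S)=\phi(b)$ and

$$\kappa_m^{\mathcal B}(Sb_1,\dots,Sb_{m-1},S)=\delta\sum_{\varepsilon\in\{\pm1\}^m}\omega(\varepsilon)\,u^{-\varepsilon_m}\prod_{l<m}\phi(b_lu^{-\varepsilon_l}).\tag{4.3}$$

The latter vanishes if some $b_l$ equals $1$.

Let $\Pi_n(x)=\sum_j(-1)^j\binom{n-j}{j}x^{n-2j}$ be the Chebyshev polynomials orthonormal for the standard semicircle law. Consider

$$\phi\big(\Pi_{n_1}(S)b_1\cdots\Pi_{n_r}(S)b_r\big),\qquad n_l\ge1,\quad b_l\in\mathcal B,\tag{4.4}$$

and regard $\Pi_{n_l}(S)$ as a group of $n_l$ points. Since $\binom{n-j}{j}$ counts families of $j$ disjoint neighbouring pairs, inclusion–exclusion removes from the cumulant expansion all partitions having a neighbouring pair within one group as a block.

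Suppose a remaining partition, with blocks of sizes $2$ and $m$, has two points in the same block and the same group. A closest such pair must be adjacent, because the partition is noncrossing and has no singletons. Its block then has size $m$, and the contribution vanishes by (4.3). So only partitions whose blocks meet each group at most once contribute to (4.4). For $r=1$ there are none, and hence $S$ is standard semicircular.

Now let all $b_l$ be centered. Every noncrossing partition has an interval block. If this block has size $2$, it contributes a factor $\phi(b_l)=0$. If it has size $m$, it runs through $m$ consecutive groups, and the $m-2$ inner groups consist of one point each. We draw two conclusions.

*First, $W^*(S)$ and $\mathcal B$ are $d$-free.* By Kaplansky density it suffices to test finite sums $X=\sum_{n\ge1}C_n\otimes\Pi_n(S)$ and $Y=\sum_{j\ne0}D_j\otimes u^j$. Expand $T((XY)^r)$, and fix the degrees $n_l$, the partition and an interval block of size $m$. Summing over the $m-1$ powers of $u$ inside that block produces the factor (4.1) with $C=C_1$, which is zero.

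*Second, freeness first fails at $r=m$.* The expression (4.4) vanishes for $r<m$. For $r=m$ it vanishes unless $n_2=\dots=n_{m-1}=1$, and hence, by traciality, unless every $n_l=1$. In that case (4.3) gives its value. By density and the usual centering recursion, for arbitrary $h_l\in W^*(S)$ and $\varepsilon\in\{\pm1\}^m$,

$$(\phi-\phi_{\rm free})(h_1u^{\varepsilon_1}\cdots h_mu^{\varepsilon_m})=\delta\,\omega(\varepsilon)\prod_{l=1}^m\phi(Sh_l).\tag{4.5}$$

Here $\phi_{\rm free}$ denotes the value of the same word for free copies of $S$ and $u$.

Choose $h\ge0$ to be a bounded nondecreasing function of $S$ with $\mu_{h^2}=\mu$, and put $a=uh$. We have

$$\operatorname{diag}(aI_k,a^*I_k)=V_1(hI_{2k})V_2,\qquad V_1=\operatorname{diag}(uI_k,I_k),\quad V_2=\operatorname{diag}(I_k,u^*I_k).$$

Apply part 1 of theorem 3.1 to $hI_{2k}$ and $V_2ZV_1$. The resulting profile is the same as if $u$ and $h$ were free. Thus $a$ is a $k$-twin of $a_0$.

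Finally, choose $\varepsilon$ with $\omega(\varepsilon)\ne0$, and write $a^{(1)}=a$, $a^{(-1)}=a^*$. The trace of $\prod_l(a^*a)a^{(\varepsilon_l)}$ has the form in (4.5), with each $h_l\in\{h^2,h^3,h^4\}$. These are nondecreasing, nonconstant functions of $S$, so $\phi(Sh_l)>0$. This $*$-moment of $a$ therefore differs from that of $a_0$. Since $\mu_{aa^*}=\mu$, the element $a$ is not R-diagonal. ∎

## 5. Using the moment formula for sums of free Haar unitaries

Theorem 3.2 reduces the existence of a Jordan twin to a positivity question. We solve it for sums of free Haar unitaries, whose Brown measure was computed by Haagerup and Larsen [9] and is known as the oriented Kesten–McKay law [5].

**Theorem 5.1.** *Let $u_1,\dots,u_\ell$ be $*$-free Haar unitaries, $\ell\ge2$. Some Jordan block is a twin of $u_1+\dots+u_\ell$ if and only if $\ell\ge4$.*

*Proof.* Divide the sum by $\sqrt\ell$. Its determining series satisfies $\Delta(1+\Delta/\ell)=x$, so $K=1/(1-vf)$ with $v=1-1/\ell$. In (3.3), use

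$$\binom{2r+j-1}{j}^{-1}K^{2r+j-1}=(2r-1)\int_0^K\xi^j(K-\xi)^{2r-2}\,d\xi.$$

Replacing the upper limit by $1$ changes the integral by $O(f^{2r-1})$, which does not affect the coefficient of $f^{r-2}$. Hence $m_{r,j}=\int_0^1\xi^j\Phi_r(\xi)\,d\xi$, where $\Phi_r$ is the polynomial

$$\Phi_r(\xi)=\frac{2(2r-1)}{r-1}\operatorname{Res}_{f=0}\Big(\frac{(K-\xi)^2}{fK}\Big)^{r-1}\frac{dK}{K(1-f)}.$$

Fix $0<\xi<1$ and put $\eta=(1-\xi)/(\ell-1)\in(0,1)$. The substitution $K=1+(1-\xi)w$ gives

$$\frac{(K-\xi)^2}{fK}=v(1-\xi)\frac{(1+w)^2}{w},\qquad \frac{dK}{K(1-f)}=\frac{(1-\xi)\,dw}{1-\eta w}.$$

We compute the residue on the unit circle $w=-e^{2i\psi}$. Set

$$t=2\sqrt{v(1-\xi)}\sin\psi,\qquad A(\psi)=\sum_{n\ge1}(-\eta)^{n-1}\frac{\sin2n\psi}{2n}.$$

Then

$$\Phi_r(\xi)=-\frac{4(2r-1)(1-\xi)}{\pi(r-1)}\int_0^{\pi/2}t^{2r-2}A'(\psi)\,d\psi.$$

Since $A(0)=A(\pi/2)=0$, two integrations by parts give

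$$\Phi_r(\xi)=\int_0^{\pi/2}t^{2r}\rho_\xi(\psi)\,d\psi,\qquad \rho_\xi(\psi)=-\frac2{\pi v\sin\psi}\Big(\frac{A}{\sin\psi}\Big)'.\tag{5.1}$$

The function $\rho_\xi$ is continuous on $[0,\pi/2]$.

On $(0,\pi/2)$, $\rho_\xi$ has the sign of $B=A-A'\tan\psi$, and $B(0)=0$. With $x=\sin^2\psi$ and $D=(1+\eta)^2-4\eta x$, we have $A'=(1+\eta-2x)/D$ and

$$B'=\frac{\tan^2\psi}{D^2}\,Q(x),\qquad Q(x)=4(1-\eta^2)(1-x)-(1+\eta-2x)D.$$

The polynomial $Q$ is concave, with $Q(1)=(1-\eta)^3>0$ and $Q(0)=(1+\eta)(3-6\eta-\eta^2)$. Therefore

$$\rho_\xi\ge0\ \text{ on }[0,\pi/2]\iff\eta\le2\sqrt3-3=0.464\ldots\tag{5.2}$$

Suppose a Jordan twin exists, and disintegrate the measure $t^4\,d\mathbb P$ over $\xi=|z|^2$. By (3.3), for almost every $\xi$ the sequence $(\Phi_{r+2}(\xi))_{r\ge0}$ is the moment sequence, in the variable $t^2$, of a compactly supported positive measure. Compactly supported signed measures are determined by their moments, so (5.1) forces $\rho_\xi\ge0$. For $\ell=2,3$ this contradicts (5.2) when $\xi$ is small.

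If $\ell\ge4$, then $\eta<1/3$, and $\rho_\xi(\psi)\,d\xi\,d\psi$ is a positive measure. Let $z=\sqrt\xi\,\zeta$ with an independent uniform phase $\zeta$, and let $t$ be as above. Then (3.3) holds, and it remains to check the total mass and (3.2).

Define $\Phi_0,\Phi_1$ by (5.1). Integrating term by term, with $\sin2n\psi/\sin\psi=2\sum_{l=1}^n\cos(2l-1)\psi$, gives

$$\Phi_0=\frac1{v(1+\eta)^2},\qquad \Phi_1=2(\ell-1)\log(1+\eta).$$

For $F(\xi)=(\ell-1)\xi/(\ell-\xi)$, these satisfy $\Phi_0=F'$, $\Phi_1'=-2F/\xi$ and $\Phi_1(1)=0$. The total mass is thus $F(1)=1$. For $j\ge1$,

$$\int_0^1\xi^j\Phi_0\,d\xi+\frac{j^2}2\int_0^1\xi^{j-1}\Phi_1\,d\xi=\int_0^1(\xi^jF)'\,d\xi=1.$$

This is (3.2), and theorem 3.2 completes the proof. ∎

Twins have the same Brown measure, and here $F$ is the distribution function of $|z|^2$ under the normalized oriented Kesten–McKay law. For $\ell=2,3$, twins which are not R-diagonal still exist by theorem 4.2, but they cannot be Jordan blocks.

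## 6. Further work

The uniqueness in theorem 3.2 and the nonexistence in theorem 5.1 concern $2\times2$ matrices with a repeated eigenvalue. We do not know whether the circular element has other $2\times2$ twins, or which R-diagonal elements have twins of some fixed finite size. We also do not know whether, for $k\ge2$, the circular element has a $k$-twin which is a random matrix of fixed size.
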